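\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hc}{\hat{c}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Reg}{Reg}

\begin{document}

\title{A Short Hardness Proof for Min-Max Regret Shortest Paths with Ellipsoidal Uncertainty Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chassein and Goerigk showed that the minmax regret shortest path problem is NP-hard under ellipsoidal uncertainty, even if the ellipsoid is a ball, all edges have the same midpoint cost, and all feasible paths have the same number of edges. We give a short, self-contained proof that keeps all of these restrictions. The reduction from 3-SAT uses a complete layered graph with one extra path for each occurrence of a literal. It is correct because a path cannot visit three nodes in two layers. It needs no consistency gadget and no case analysis of unintended paths.
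\end{abstract}

{\bf Keywords:} robust optimization; minmax regret; ellipsoidal uncertainty; shortest path; complexity

\section{Introduction}

Let a combinatorial problem
\[ \min\{c^Tx : x\in\X\}, \qquad \X\subseteq\{0,1\}^n, \]
be given, whose cost vector $c$ is only known to lie in a compact set $\cU$. The regret of a solution $x$ is the most it can lose against another solution,
\[ \Reg(x)=\max_{c\in\cU}\,\max_{y\in\X}\, c^T(x-y), \]
and the minmax regret problem asks for a solution of smallest regret (see \cite{KY97,ABV09} for surveys).

Most of what is known concerns finite and interval sets $\cU$. For intervals, \cite{AL04} proved that the shortest path version is strongly NP-hard, and \cite{KZ26} recently gave approximation lower bounds for the assignment and spanning tree versions. For centrally symmetric sets, optimizing at the center gives a 2-approximation \cite{Con12}.

The complexity for ellipsoids was studied by Chassein and Goerigk \cite{CG16}. Their main hardness result, Theorem~8 of that paper, says that finding a path of minimum regret is NP-hard for axis-parallel ellipsoids. They observe that, for a ball and paths of equal length, it suffices to show that it is hard to find an $s$--$t$ path sharing an edge with every $s$--$t$ path. Nearly all of their work lies in this last step. They build a graph in three parts, which encode assignments, keep the copies of each variable consistent, and check the clauses. Two further claims deal with paths that leave the first part. We are not aware of a simpler proof in the literature.

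In this paper we keep their observation and replace the reduction. We also borrow from \cite{CG16} the use of bottlenecks between choices and of chains that equalize path lengths. The idea of cutting a source off from its targets by choosing one node per layer comes from the firefighter problem on trees, whose hardness is proved in \cite{FKMR07,KM10}. Splitting nodes into edges is a standard device \cite{FF62}. The only result that the proof takes from the literature is the NP-completeness of 3-SAT.

Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:sp} contains the new proof. Section~\ref{sec:up} is an independent supplement. It derives the other result highlighted in \cite{CG16}, the contrast between evaluating and solving the unconstrained problem, from a single formula. Section~\ref{sec:conclusion} concludes the paper.

\section{Complexity Results}

\subsection{Problem Definition}\label{sec:def}

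A \emph{general ellipsoid} is a set $\{\hc+C\xi:\|\xi\|_2\le1\}$. An \emph{axis-parallel ellipsoid} is the special case $\{c:(c-\hc)^TD(c-\hc)\le1\}$ with $D$ diagonal and positive definite. Taking the identity matrix for $C$ or $D$ and the all-ones vector $\one$ for $\hc$ gives the ball
\[ \cB=\{\one+\xi:\|\xi\|_2\le1\}, \]
which contains only nonnegative cost vectors.

The \emph{solution problem} is to find a minimizer of $\Reg$. The \emph{evaluation problem}, in decision form, asks whether $\Reg(x)\ge K$ for a given $x\in\X$ and a rational $K$. In the shortest path problem $(SP)$, the set $\X$ consists of the edge incidence vectors of the $s$--$t$ paths in a directed graph $G$. In the unconstrained problem $(UP)$, it is $\{0,1\}^n$.

We reduce from \emph{3-SAT}: given variables $z_1,\dots,z_k$ and clauses $C_1,\dots,C_m$, each a set of three distinct literals, decide whether some assignment makes a literal in every clause true. This problem is NP-complete \cite{GJ79}.

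The following identity is the observation from \cite{CG16} mentioned above. We include its proof.

\begin{lemma}\label{lem:ball}
Suppose that every $s$--$t$ path of $G$ has $L$ edges and that $\cU=\cB$. Then
\[ \Reg(x)=\sqrt{2L-2S(x)},\qquad\text{where } S(x)=\min_{y\in\X}x^Ty. \]
\end{lemma}

\begin{proof}
For $x,y\in\X$ we have $\one^T(x-y)=0$. By the Cauchy--Schwarz inequality, $\max_{c\in\cB}c^T(x-y)=\|x-y\|_2=\sqrt{2L-2x^Ty}$. Now maximize over $y$.
\end{proof}

\subsection{Shortest Path Problem}\label{sec:sp}

\begin{theorem}\label{thm:main}
The solution problem of $(SP)$ is strongly NP-hard for axis-parallel ellipsoids, and hence for general ellipsoids. This holds even if $\cU=\cB$, the graph is acyclic, and all $s$--$t$ paths have the same number of edges.
\end{theorem}

\begin{proof}
Given a 3-SAT instance, we first build a graph $H$ (see Figure~\ref{fig:H}). For each clause $C_j$, take two sets of three nodes, $P_j=\{p_{j\ell}:\ell\in C_j\}$ and $Q_j=\{q_{j\ell}:\ell\in C_j\}$. Consider the sequence of node sets
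\[ \{s\},\ \{z_1,\bar z_1\},\dots,\{z_k,\bar z_k\},\ P_1,Q_1,\dots,P_m,Q_m,\ \{t\}. \]
Between every two consecutive sets, insert a set consisting of one new node, called a \emph{gate}. The resulting sets are the \emph{layers} $V_0=\{s\},V_1,\dots,V_T=\{t\}$. The edges of $H$ are
\begin{itemize}
\item all edges from $V_i$ to $V_{i+1}$, for $0\le i<T$, and
\item the edges of the \emph{test paths} $s\to\ell\to p_{j\ell}\to q_{j\ell}\to t$, for all $j$ and $\ell\in C_j$.
\end{itemize}
Every edge leads to a later layer, so $H$ is acyclic and a path visits at most one node per layer. Every edge of the first kind is incident to a gate, so the only $s$--$t$ paths without a gate are the test paths.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=0.92,>=stealth,
  v/.style={circle,draw,fill=white,minimum size=5.5mm,inner sep=0pt,font=\small},
  g/.style={rectangle,fill=black,minimum size=2mm,inner sep=0pt}]
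\node[v] (s) at (0,0) {$s$};
\node[v] (t) at (12,0) {$t$};
\foreach \i in {1,3,5,7,9,11} {\node[g] (g\i) at (\i,0) {};}
\foreach \i in {1,2,3} {
  \node[v] (a\i) at (2*\i,1) {$z_{\i}$};
  \node[v] (b\i) at (2*\i,-1) {$\bar z_{\i}$};}
\foreach \i/\y in {1/2,2/-1,3/1} {
  \node[v] (p\i) at (8,\y) {};
  \node[v] (q\i) at (10,\y) {};}
\node at (8,-1.8) {$P_1$};
\node at (10,-1.8) {$Q_1$};
\foreach \u/\i/\j in {a1/1/3,b1/1/3,a2/3/5,b2/3/5,a3/5/7,b3/5/7,%
p1/7/9,p2/7/9,p3/7/9,q1/9/11,q2/9/11,q3/9/11}
  {\path[->,gray] (g\i) edge (\u) (\u) edge (g\j);}
\path[->,gray] (s) edge (g1) (g11) edge (t);
\path[->,very thick]
  (s) edge (a1) (a1) edge[bend left=25] (p1)
  (s) edge[bend right=55] (b2) (b2) edge[bend right=35] (p2)
  (s) edge[bend left=50] (a3) (a3) edge (p3);
\foreach \i in {1,2,3} {\path[->,very thick] (p\i) edge (q\i) (q\i) edge (t);}
\end{tikzpicture}
\caption{The graph $H$ for the clause $C_1=\{z_1,\bar z_2,z_3\}$. Gates are squares, and test paths are thick.}
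\label{fig:H}
\end{figure}

Call the nodes other than $s$ and $t$ \emph{inner} nodes, and call an $s$--$t$ path \emph{blocking} if it shares an inner node with every $s$--$t$ path.

\medskip\noindent
\textbf{Claim:} $H$ has a blocking path if and only if the instance is satisfiable.

\medskip
Given a satisfying assignment, choose one node from each layer as follows. Take $s$, $t$, all gates and all true literals. For each clause $C_j=\{\ell,\ell',\ell''\}$, named so that $\ell$ is true, take $p_{j\ell'}$ and $q_{j\ell''}$. The chosen nodes form an $s$--$t$ path. It contains all gates and an inner node of every test path, so it is blocking.

Conversely, let $W$ be a blocking path. It visits at most one of $z_i$ and $\bar z_i$ for each $i$, so some assignment makes all literals on $W$ true. The three test paths of a clause $C_j$ have pairwise disjoint sets of inner nodes, and $W$ contains a node from each set. At most two of these three nodes lie in the two layers $P_j$ and $Q_j$. Hence one of them is a literal of $C_j$, and $C_j$ is satisfied. This proves the claim.

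\medskip
It remains to turn shared nodes into shared edges. We obtain $G$ from $H$ by replacing each inner node $v$ with an edge $(v^-,v^+)$, and each edge $(u,v)\in V_i\times V_h$ with its own chain of $2(h-i)-1$ edges from $u^+$ to $v^-$. Here $s^+=s$ and $t^-=t$. The graph $G$ is acyclic, has $O((k+m)^2)$ edges, and can be built in polynomial time. Its $s$--$t$ paths correspond one-to-one to those of $H$. An $s$--$t$ path with $d$ edges in $H$ has $d-1$ inner nodes, so in $G$ it has
\[ (2T-d)+(d-1)=2T-1=:L \]
edges. Since every edge of $H$ has an inner endpoint, two $s$--$t$ paths share an edge in $G$ if and only if they share an inner node in $H$. Thus $S(x)\ge1$ if and only if $x$ corresponds to a blocking path.

Now let $x^*$ be a path of minimum regret in $G$ for $\cU=\cB$. By Lemma~\ref{lem:ball}, it maximizes $S$. By the claim, the instance is satisfiable if and only if $S(x^*)\ge1$. This can be checked by one shortest path computation with cost vector $x^*$. All numbers describing $\cB$ are $0$ or $1$, so the hardness is strong.
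\end{proof}

Note that the optimal regret is at most $\sqrt{2L-2}$ for satisfiable instances and equals $\sqrt{2L}$ otherwise. Computing the optimal value is therefore NP-hard as well.

The saving over \cite{CG16} comes from the second half of the claim. The clause layers hold no copies of truth values. They only allow a path to meet two of the three test paths for free, so there is nothing to keep consistent. Moreover, the count applies to every path of $H$, including those that skip layers or use edges of test paths. We therefore never have to show that an optimal path has the intended form. Table~\ref{tab:compare} compares the two arguments.

\begin{table}[htbp]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Task & \cite[Thm.~8]{CG16} & Theorem~\ref{thm:main}\\ \hline
Encoding truth values & per variable and per occurrence & per variable\\
Keeping copies consistent & subgraph $G_2$ & not needed\\
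Checking clauses & subgraph $G_3$ & test paths\\
Proving $S(x)\le1$ & Claim 1 & not needed\\
Rerouting unintended paths & Claim 2 & not needed\\ \hline
\end{tabular}
\caption{The steps of the two reductions.}\label{tab:compare}
\end{table}

\subsection{The Unconstrained Combinatorial Problem}\label{sec:up}

The two statements below are Theorems~3 and~5 of \cite{CG16}. They play no role in the proof of Theorem~\ref{thm:main}.

Let $\cU$ be \emph{axis-symmetric} with midpoint $\hc$, meaning that $\cU-\hc$ is invariant under changing the sign of any coordinate. Axis-parallel ellipsoids are an example. Then $\sigma(v)=\max_{c\in\cU}(c-\hc)^Tv$ does not depend on the signs of the entries of $v$. For fixed $x\in\{0,1\}^n$, describe $y\in\{0,1\}^n$ by the set $I$ of coordinates in which it differs from $x$, and let $\one_I$ be the incidence vector of $I$. As $x_i-y_i=2x_i-1\in\{-1,1\}$ for $i\in I$, we get
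\begin{equation}\label{eq:up}
\Reg(x)=\max_{I\subseteq\{1,\dots,n\}}\Big(\sum_{i\in I}(2x_i-1)\hc_i+\sigma(\one_I)\Big).
\end{equation}

\begin{theorem}
For axis-parallel ellipsoids, evaluating a solution of $(UP)$ is NP-complete.
\end{theorem}

\begin{proof}
The Cauchy--Schwarz inequality gives $\sigma(\one_I)=(\sum_{i\in I}1/D_{ii})^{1/2}$. A set $I$ is thus a certificate for $\Reg(x)\ge K$ that can be checked by a sign test and squaring.

For hardness we use the instance of \cite{CG16}. Let $a_1,\dots,a_n$ be positive integers with sum $A$, and write $a(I)=\sum_{i\in I}a_i$. Deciding whether $a(I)=A/2$ for some $I$ is the NP-complete partition problem \cite{GJ79}. Set $\hc_i=2a_i$, $D_{ii}=1/(8Aa_i)$ and $x=0$. The term of $I$ in \eqref{eq:up} is
\[ -2a(I)+\sqrt{8A\,a(I)}=A-\big(\sqrt{A}-\sqrt{2a(I)}\big)^2. \]
Hence $\Reg(0)\ge A$ if and only if $a(I)=A/2$ for some $I$.
\end{proof}

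\begin{theorem}
For axis-symmetric sets, every minimizer $\hat x$ of $\hc^Tx$ over $\{0,1\}^n$ has minimum regret in $(UP)$.
\end{theorem}

\begin{proof}
For all $x\in\{0,1\}^n$ and all $i$ we have $(2\hat x_i-1)\hc_i=-|\hc_i|\le(2x_i-1)\hc_i$. So $\hat x$ minimizes all terms of the maximum in \eqref{eq:up} at once.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We gave a direct reduction from 3-SAT to the minmax regret shortest path problem with a ball as uncertainty set. The gates leave only the test paths to be blocked, and two layers per clause can block only two of its three test paths. The third must be blocked at a true literal.

The gap between yes- and no-instances in this reduction shrinks as $L$ grows, so it excludes no constant approximation factor greater than one. A natural next question is whether the factor 2 of the midpoint solution can be improved for balls.

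\end{document}
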